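# Minimax Estimation of Calibration Error from Positive-Unlabeled Data: Sharp Dependence on the Class Prior and the Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration error of a binary classifier can be estimated from $n_P$ positive and $n_U$ unlabeled examples when the class prior $\pi$ is known. For a Lipschitz calibration function, the best available error bound has order $(\pi^2/n_P+1/n_U)^{1/3}$. We show that this is not the optimal rate. Under a mild sample size condition, for $\pi\le1/2$ and any fixed Lipschitz constant larger than one, the minimax expected error has order

$$
\frac{\pi}{N^{1/3}(\log N)^{2/3}}+\frac1{\sqrt{n_U}},
\qquad\text{where}\quad
\frac1N\asymp\frac{\log(1/\pi)}{n_P}+\frac1{\pi n_U}.
$$

The existing estimator attains this rate up to the factor $(\log N)^{2/3}$ once its bins are spaced geometrically. More generally, we prove matching upper and lower bounds on the error quantiles for every Hölder exponent $s>0$, with no assumption on the score distribution. A single equation gives their joint dependence on the prior, both sample sizes, and the confidence level. The dependence on the prior changes at $s=1$ for positive data and at $s=1/2$ for unlabeled data.

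## 1 Introduction

A confidence score is useful for decisions only if it can be read as a probability. The true calibration error (TCE) measures how far a classifier is from this property, and the binned expected calibration error (ECE) is its usual estimator. With $n$ labeled examples and a Lipschitz calibration function, the ECE has error $O(n^{-1/3})$ (Futami & Fujisawa, 2024). Other work on labeled data treats optimal tests of calibration (Lee et al., 2023) and upper confidence bounds on the TCE (Ciosek et al., 2026).

In positive-unlabeled (PU) learning, no example is labeled negative. Kiryo et al. (2026) introduced PU-ECE for this setting. Their main theorem bounds its error, in expectation and with high probability, for bins of uniform width or uniform mass. The resulting rate is $(\pi^2/n_P+1/n_U)^{1/3}$. Futami & Ishida (2026) extended the approach to multicalibration with a given class of test functions. These results are upper bounds, and they leave open how much data of each kind is necessary. The question matters most when positives are rare.

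The closest optimality results concern other nonsmooth functionals. Lepski et al. (1999) estimated the $L_1$ norm of a Hölder signal in white noise, leaving a logarithmic gap between their bounds. Han et al. (2020) obtained the exact rate over slightly larger Besov classes. Cai & Low (2011) treated normal means, and Jiao et al. (2018) treated the $L_1$ distance between discrete distributions. We borrow three ideas from this literature: unbiased estimation of an approximation to $|x|$, a preliminary test for the nonsmooth regime, and lower bounds by moment matching. Their theorems do not cover the PU problem, where the score distribution is unknown and arbitrary and the relative value of the two samples varies with the score.

In this paper, we determine the minimax rate of that problem. We first show that geometric bins improve the bound of Kiryo et al. (2026) by powers of $\pi$, with explicit constants. We then construct an estimator that is better still, even when $\pi$ is fixed, and prove that it is optimal up to a constant. That constant does not depend on the prior, the sample sizes, or the confidence level.

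Section 2 sets up the problem. Section 3 analyzes geometric binning, Section 4 gives the minimax results, and Section 5 concludes. The appendices contain all proofs.

## 2 Problem Formulation

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, the positive constants $c,C$ depend only on the smoothness parameters $s,L$ of Assumption 1 below. They may change from line to line.

### 2.1 Calibration Error

Fix a classifier with score $T=f(X)\in[0,1]$, and let $Y\in\{0,1\}$ be the label. Let $\mu$ be the law of $T$, and put $\eta(t)=\mathbb E[Y\mid T=t]$ and $g(t)=\eta(t)-t$. The class prior is $\pi=\int\eta\,d\mu\in(0,1)$. Then

$$
\mathrm{TCE}=\int|g|\,d\mu=2G+\mathbb E T-\pi,
\qquad G:=\int g_+\,d\mu\in[0,\pi].
\tag{1}
$$

The mean $\mathbb ET$ is easy to estimate. The difficulty lies in $G$, which is at most $\pi$.

### 2.2 Positive-Unlabeled Data

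As in Kiryo et al. (2026), $\pi$ is known and two independent i.i.d. samples are observed. The positive scores $T^P_1,\dots,T^P_{n_P}$ have law $\eta\,d\mu/\pi$. The unlabeled scores $T^U_1,\dots,T^U_{n_U}$ have law $\mu$, and $\bar T$ is their mean. We put

$$
\ell=\log_2(1+1/\pi),\qquad v=\sqrt{\pi^2/n_P+1/n_U}.
$$

Failure probabilities are written as $e^{-u}$.

## 3 PU-ECE with Geometric Binning

### 3.1 Proposed Estimator

For bins $I_1,\dots,I_B$, the estimator of Kiryo et al. (2026) is

$$
\mathrm{ECE}_{PU}=\sum_{b=1}^B|\hat p_b-\hat q_b|,\qquad
\hat p_b=\frac{\pi}{n_P}\sum_i\mathbb 1_{T_i^P\in I_b},\qquad
\hat q_b=\frac1{n_U}\sum_iT_i^U\mathbb 1_{T_i^U\in I_b}.
$$

Binning loses information only where $\eta(t)$ is close to $t$. Among scores of order $t$, such a region has mass $O(\pi/t)$, so bins can widen as $t$ grows. We define *geometric binning* by the edges

$$
t_b=\pi\{(1+1/\pi)^{b/B}-1\},\qquad b=0,\dots,B.
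$$

### 3.2 Bias Analysis

Let $r=\lceil s\rceil-1$. Let $\|\eta\|_s$ be the maximum of $\sup|\eta^{(j)}|$ for $1\le j\le r$ and of $\sup_{t\ne t'}|\eta^{(r)}(t)-\eta^{(r)}(t')|/|t-t'|^{s-r}$.

**Assumption 1.** *The function $\eta:[0,1]\to[0,1]$ satisfies $\|\eta\|_s\le L$.*

For $s=1$ this is the Lipschitz assumption of Kiryo et al. (2026). We do not need their assumption that $\mu$ has a density.

**Theorem 1 (Geometric binning).** *Under Assumption 1 with $s=1$, geometric binning with $B\ge\ell$ gives*

$$
\mathbb E|\mathrm{ECE}_{PU}-\mathrm{TCE}|
\le\frac{4(1+L)\pi\ell}{B}+2\pi\sqrt{\frac B{n_P}}+2\sqrt{\frac{3\pi B}{\ell n_U}}+\frac1{2\sqrt{n_U}}.
$$

*For every $u>0$, with probability at least $1-e^{-u}$, the error is at most this bound plus $v\sqrt{2u}$.*

**Corollary 1.** *Put $N_1=(\ell/n_P+1/(\pi n_U))^{-1}$ and $B=\lceil\ell\max\{1,N_1\}^{1/3}\rceil$. In the setting of Theorem 1, for all $\pi,n_P,n_U$,*

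$$
\mathbb E|\mathrm{ECE}_{PU}-\mathrm{TCE}|\lesssim\left(\frac{\pi^3\ell}{n_P}+\frac{\pi^2}{n_U}\right)^{1/3}+\frac1{\sqrt{n_U}}.
$$

Appendix A proves both statements. Relative to $(\pi^2/n_P+1/n_U)^{1/3}$, the positive term shrinks by the factor $(\pi\ell)^{1/3}$. The unlabeled term shrinks by $\pi^{2/3}$ until it reaches $n_U^{-1/2}$. For example, if $n_P=n_U=n$ and $\pi\le n^{-1/4}$, the guarantee improves from $n^{-1/3}$ to $n^{-1/2}$.

## 4 Minimax Analysis

We now allow arbitrary estimators and every $s>0$.

### 4.1 The Critical Equation

Define the local sample size $n(t)$ and the effective sample size $N$ by

$$
n(t)=\min\left\{n_P,\frac{\pi n_U}{t+\pi}\right\},\qquad
\frac1N=\int_0^1\frac{dt}{n(t)(t+\pi)^{1/s}}.
$$

The minimum records which sample limits the accuracy at score $t$. For $u\ge1$, let $\varepsilon(u)$ be the positive solution of

$$
\varepsilon^{2+1/s}=\int_0^1\frac{dt}{n(t)(t+\pi)^{1/s}K(t)^{1+1/s}},
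\qquad K(t)=\log\left(e+\frac{n(t)\varepsilon^2}{u}\right).
\tag{2}
$$

There is exactly one solution, since the left side increases from $0$ to $\infty$ in $\varepsilon$ and the right side is continuous and decreasing. In the proofs, $K(t)$ is the order of the polynomial degree that the data can support at score $t$.

**Assumption 2.** *$N\ge C_0\ell^{C_0}$ for a sufficiently large constant $C_0=C_0(s,L)$.*

### 4.2 Matching Upper and Lower Bounds

**Theorem 2 (Upper bound).** *Under Assumption 2, there is a randomized estimator $\widehat{\mathrm{TCE}}$ such that, for every model satisfying Assumption 1 and every $u\ge1$,*

$$
P\left(|\widehat{\mathrm{TCE}}-\mathrm{TCE}|>C\{\pi\varepsilon(u)+v\sqrt u\}\right)\le e^{-u}.
$$

*The estimator uses $s,L,\pi$, but does not depend on $u$.*

The construction and proof are in Appendix B. We thin and merge the two samples, which turns the problem into binary regression on a known design. On small groups of points, we then extrapolate from coarse to fine resolution by truncating a generating function.

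**Theorem 3 (Lower bound).** *Let $L>1$, $\pi\le1/2$, and $4\le u\le\min\{n_P,n_U\}$. Under Assumption 2, for every possibly randomized estimator $\widehat{\mathrm{TCE}}$ there is a model with prior $\pi$ that satisfies Assumption 1, has a score density, and obeys*

$$
P\left(|\widehat{\mathrm{TCE}}-\mathrm{TCE}|\ge c\{\pi\varepsilon(u)+v\sqrt u\}\right)>e^{-u}.
$$

The proof, in Appendix C, perturbs at each score only the sample that is scarcer there. Together the theorems determine the minimax quantile in the sense of Ma et al. (2024). A calibrated classifier, $\eta(t)=t$, has $\|\eta\|_s=1$. The condition $L>1$ therefore places it in the interior of the smoothness ball.

### 4.3 Explicit Rates

**Corollary 2.** *Let $L>1$ and $\pi\le1/2$, and let Assumption 2 hold. Over the models satisfying Assumption 1:*

*(a) The minimax expected absolute error has order $\pi\varepsilon(1)+v$. For $s\ge1$ this has order*

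$$
\pi N^{-\frac{s}{2s+1}}(\log N)^{-\frac{s+1}{2s+1}}+n_U^{-1/2}.
$$

*The same formula holds for $s<1$ if $\pi\ge N^{-\gamma}$ for some fixed $\gamma$, with constants also depending on $\gamma$.*

*(b) For fixed $\pi$, $n=\min\{n_P,n_U\}$, and $4\le u\le n$, the minimax $(1-e^{-u})$-quantile has order*

$$
n^{-\frac{s}{2s+1}}\left\{\log\left(e+n^{\frac1{2s+1}}/u\right)\right\}^{-\frac{s+1}{2s+1}}+\sqrt{u/n},
$$

*with constants also depending on $\pi$.*

The proof is in Appendix D. Integrating $1/n(t)\asymp1/n_P+(t+\pi)/(\pi n_U)$ gives the effective sample size:

| Smoothness | Order of $1/N$ |
|---|---|
| $s>1$ | $1/n_P+1/(\pi n_U)$ |
| $s=1$ | $\ell/n_P+1/(\pi n_U)$ |
| $1/2<s<1$ | $\pi^{1-1/s}/n_P+1/(\pi n_U)$ |
| $s=1/2$ | $1/(\pi n_P)+\ell/(\pi n_U)$ |
| $s<1/2$ | $\pi^{1-1/s}(1/n_P+1/n_U)$ |

For positive data, the hardest scores are of order one when $s>1$ and of order $\pi$ when $s<1$. At $s=1$ all intermediate scales contribute, so the factor $\ell$ in Corollary 1 also appears in the minimax rate. For unlabeled data, the corresponding change occurs at $s=1/2$.

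## 5 Conclusions

We determined the minimax error of TCE estimation from PU data, jointly in the prior, both sample sizes, and the confidence level. In the Lipschitz case, changing the bins of PU-ECE is enough to obtain the optimal powers of the prior. The remaining logarithmic gain uses a more elaborate estimator, whose constants we have not optimized and which we have not tested numerically. Our optimality statements assume known smoothness, $L>1$, $\pi\le1/2$, and Assumption 2. We do not determine the exact rate outside these conditions.

## A Proofs for Section 3.2

### A.1 Proof of Theorem 1

Put $p_b=\int_{I_b}\eta\,d\mu$, $q_b=\int_{I_b}t\,d\mu$, and $\xi=2^{\ell/B}-1$. Since $B\ge\ell$, we have $\ell\log2/B\le\xi\le\ell/B$. Bin $b$ has width $\xi(t_{b-1}+\pi)$. Also $t_b\le(1+\xi)^{b-B}$, so $\sum_bt_b\le2/\xi\le3B/\ell$.

**Binning bias.** The difference $\mathrm{TCE}-\sum_b|p_b-q_b|$ lies in $[0,2G]\subseteq[0,2\pi]$. Only bins on which $g$ changes sign contribute, and on these $|g(t)|\le(1+L)\xi(t+\pi)$.

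If $(1+L)\xi\le1/2$, this gives $t+\pi\le2(\eta(t)+\pi)$ on those bins. The difference is then at most

$$
2(1+L)\xi\int(\eta+\pi)\,d\mu=4(1+L)\xi\pi.
$$

If $(1+L)\xi>1/2$, the same bound holds because it exceeds $2\pi$.

**Statistical bias.** We have

$$
\mathrm{ECE}_{PU}=\pi+\bar T-2\sum_b\min(\hat p_b,\hat q_b),
\tag{3}
$$

and likewise for $\sum_b|p_b-q_b|$. For $p,y\ge0$ and $q>0$,

$$
|\min(p,y)-\min(p,q)|\le\min(1,p/q)|y-q|\le\sqrt{p/q}\,|y-q|.
$$

Moreover, $\mathrm{Var}(\hat p_b)\le\pi p_b/n_P$ and $\mathrm{Var}(\hat q_b)\le t_bq_b/n_U$. Hence

$$
\mathbb E|\min(\hat p_b,\hat q_b)-\min(p_b,q_b)|\le\sqrt{\pi p_b/n_P}+\sqrt{p_bt_b/n_U}.
$$

This also holds if $q_b=0$, since then $\hat q_b=0$ almost surely. Sum over $b$ by Cauchy–Schwarz, using $\sum_bp_b=\pi$. Adding $\mathbb E|\bar T-\mathbb ET|\le1/(2\sqrt{n_U})$ gives the expectation bound.

Replacing one positive or one unlabeled score changes the absolute error by at most $2\pi/n_P$ or $2/n_U$, respectively. McDiarmid's inequality gives the tail bound. ∎

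### A.2 Proof of Corollary 1

If $N_1\ge1$, substitute $B$ into Theorem 1. If $N_1<1$, then (1) and (3) bound the error by $2\pi+|\bar T-\mathbb ET|$, and $\pi\le\pi N_1^{-1/3}$. ∎

## B Proof of Theorem 2

### B.1 Properties of the Critical Equation

Fix $u\ge1$, and write $\varepsilon=\varepsilon(u)$ and $\Lambda=\ell+\log(1/\varepsilon)$. The functions $n(t)$ and $K(t)$ are nonincreasing. They change by bounded factors whenever $t+\pi$ does.

**Lemma 1.** *Under Assumption 2:*

*(a) $\varepsilon(u)\le N^{-s/(2s+1)}$, and $\varepsilon(u)\le\varepsilon(au)\le a\varepsilon(u)$ for $a\ge1$.*

*(b) $N\lesssim n(1)\le\min\{n_P,n_U\}$ and $\pi^2/n(1)\le2v^2$.*

*(c) $n(0)\le e^{C\Lambda}$, $K(t)\lesssim\Lambda$, and $1/(n(1)K(1))\lesssim\varepsilon^{2+1/s}\Lambda^{1/s}$.*

*Proof.* (a) The first bound follows from $K\ge1$. The right side of (2) increases with $u$, so $\varepsilon(u)$ does too. By concavity, $\log(e+y/a)\ge a^{-1}\log(e+y)$. Together with monotonicity, this gives $\varepsilon(au)^{2+1/s}\le a^{1+1/s}\varepsilon(u)^{2+1/s}$.

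(b) For the first bound, restrict the integral defining $N$ to $[1/2,1]$. The others follow from the definition of $n(1)$.

(c) Equation (2) gives $n(1)\le\pi^{-1/s}\varepsilon^{-2-1/s}$, and $n(0)\le2n(1)/\pi$. This proves the first two bounds. For the last, restrict the integral in (2) to $[1/2,1]$. ∎

By (a) and Assumption 2, for any prescribed $c,C>0$ we can choose $C_0$ so that

$$
C\Lambda^C\varepsilon^c\le1.
\tag{4}
$$

We use (4) finitely many times and choose $C_0$ last.

### B.2 Estimation on a Fixed Design

Let $t_1,\dots,t_m$ be known points of an interval $I$, possibly with repetitions. Let $Z_i\in\{-1,1\}$ be independent with means $\theta_i$. Our target is $\Theta=\sum_i(\theta_i)_+$.

Fix constants $A,R$, on which the constants in this subsection may depend. For $k\ge1$, put $J=\lceil(2/s)\log_2k\rceil$. Let $V_j\subseteq\mathbb R^m$ consist of the vectors $(p(t_i))_i$, where $p$ is a polynomial of degree less than $R$ on each of the $2^j$ equal subintervals of $I$. We assume

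$$
\inf_{y\in V_j}\|\theta-y\|_\infty\le A2^{-js}\sqrt{k/m}\qquad(0\le j\le J).
\tag{5}
$$

This condition is inherited by subsets of the points.

**Lemma 2 (Small means).** *There are $\tau=ck^{-4-2/s}\le1/4$ and a statistic $H$ such that, whenever (5) holds and $\|\theta\|_\infty\le\tau$,*

$$
|\mathbb EH-\Theta|\lesssim\sqrt{m/k},\qquad\mathbb E(H-\Theta)^2\le e^{Ck}m.
$$

*Proof.* **Step 1: local scales.** Let $P_j$ be the orthogonal projection onto $V_j$, with rows $p_{ji}$. It is block diagonal, with one block of rank at most $R$ for each subinterval. Since $\|p_{ji}\|_2^2=(P_j)_{ii}$, we obtain

$$
\sum_i\|p_{ji}\|_2^2\le R2^j,\qquad\sum_i\|p_{ji}\|_1^2\le Rm.
$$

Define the known numbers

$$
\sigma_i=m^{-1/2}\sum_{j=0}^J2^{-js/2}\left(1+\|p_{ji}\|_1+\sqrt{m2^{-j}}\,\|p_{ji}\|_2\right).
$$

Cauchy–Schwarz gives $\sum_i\sigma_i\lesssim\sqrt m$. Since $P_j$ fixes $V_j$, condition (5) and the definition of $\sigma_i$ give

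$$
|\langle p_{ji},\theta\rangle-\theta_i|\le A2^{-js/2}\sqrt k\,\sigma_i,\qquad
\|p_{ji}\|_2\le2^{j(1+s)/2}\sigma_i.
\tag{6}
$$

Fix $i$, and write $p_j=p_{ji}$, $\sigma=\sigma_i$, and $x=\langle p_J,\theta\rangle$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear below.

**Step 2: estimating $e^{\mathrm i\omega x}$.** For $z\in\mathbb C$, put

$$
a(z)=p_0+\sum_{j=1}^Jz^j(p_j-p_{j-1}),
$$

so that $a(1)=p_J$. Let $\rho_0=2^{-(s+3)/2}<1$ and $\rho_1=2^{s/4}>1$. Summing geometric series in (6) gives, for some $\Gamma=Ck^{3/2+1/s}\ge1$,

$$
\begin{aligned}
&|\mathrm{Im}\langle a(z),\theta\rangle|\le C\sqrt k\,\sigma,\quad\|a(z)\|_2\le\Gamma\sigma&&(|z|\le\rho_1),\\
&\|a(z)\|_2\le C\sigma&&(|z|\le\rho_0).
\end{aligned}
$$

Set $\tau=1/(4k\Gamma^2)$ and $\Omega=\sqrt k/\sigma$. For $0\le\omega\le\Omega$, define the polynomial in $z$

$$
U(\omega,z)=\prod_{l=1}^m(1+\mathrm i\omega a_l(z)Z_l).
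$$

Its expectation is the same product with $\theta_l$ in place of $Z_l$. For $|z|\le\rho_1$,

$$
\sum_l|\omega a_l(z)\theta_l|^2\le k\Gamma^2\tau^2=\frac1{16k\Gamma^2}.
\tag{7}
$$

Using $|1+y|^2=1+2\,\mathrm{Re}\,y+|y|^2$ in each factor, we get

$$
\begin{aligned}
|\mathbb EU(\omega,z)|^2&\le\exp(2\omega|\mathrm{Im}\langle a(z),\theta\rangle|+1)\le e^{Ck}&&(|z|=\rho_1),\\
\mathbb E|U(\omega,z)|^2&\le\exp(2\omega|\mathrm{Im}\langle a(z),\theta\rangle|+\omega^2\|a(z)\|_2^2)\le e^{Ck}&&(|z|=\rho_0).
\end{aligned}
$$

At $z=1$, expanding the logarithm of each factor and using (7) gives $|\mathbb EU(\omega,1)-e^{\mathrm i\omega x}|\lesssim1/(k\Gamma^2)$.

Let $\hat U(\omega)$ be the sum of the coefficients of $z^0,\dots,z^D$ in $U(\omega,z)$. Cauchy's estimate on $|z|=\rho_1$ yields

$$
|\mathbb E\hat U(\omega)-\mathbb EU(\omega,1)|\le e^{Ck}\rho_1^{-D}/(\rho_1-1).
$$

Cauchy's formula on $|z|=\rho_0$ and Minkowski's inequality yield $\|\hat U(\omega)\|_{L^2}\le(D+1)\rho_0^{-D}e^{Ck}$. Taking $D=\lceil C'k\rceil$ with $C'$ large, we conclude that

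$$
|\mathbb E\hat U(\omega)-e^{\mathrm i\omega x}|\lesssim\frac1{k\Gamma^2},\qquad\|\hat U(\omega)\|_{L^2}\le e^{Ck}.
\tag{8}
$$

**Step 3: estimating $|\theta_i|$.** Let

$$
\varphi_W(y)=c_\star\int_0^W\frac{1-\cos\omega y}{\omega^2}\,d\omega,\qquad
c_\star^{-1}=\int_0^\infty\frac{1-\cos\omega}{\omega^2}\,d\omega>1.
$$

Then $0\le|y|-\varphi_W(y)\le2/W$ and $|\varphi_W''|\le W$. Also $|\varphi_W'|\le2$, because the sine integral is bounded by $2$. Put $\Omega_0=1/(\Gamma^2\sqrt k\,\sigma)\le\Omega$ and

$$
H_i=\varphi_{\Omega_0}(\langle p_J,Z\rangle)+c_\star\int_{\Omega_0}^\Omega\frac{1-\mathrm{Re}\,\hat U(\omega)}{\omega^2}\,d\omega.
$$

The variable $\langle p_J,Z\rangle$ has mean $x$ and variance at most $\Gamma^2\sigma^2$. Taylor's theorem, (8), and (6) give

$$
\big|\mathbb EH_i-|\theta_i|\big|\lesssim\Omega_0\Gamma^2\sigma^2+\frac1{k\Gamma^2\Omega_0}+\frac1\Omega+|x-\theta_i|\lesssim\frac\sigma{\sqrt k}.
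$$

The standard deviation of $H_i$ is at most $2\Gamma\sigma+e^{Ck}/\Omega_0\le e^{C''k}\sigma$. Take $H=\frac12\sum_i(H_i+Z_i)$, and sum these bounds using Minkowski's inequality and $\sum_i\sigma_i\lesssim\sqrt m$. ∎

The next lemma removes the restriction to small means and controls the tails. We write $\|X\|_{\psi_2}=\inf\{b>0:\mathbb Ee^{X^2/b^2}\le2\}$ and $\bar Z=m^{-1}\sum_iZ_i$.

**Lemma 3 (Group estimator).** *There is a constant $C_1\ge1$ such that, for $m\ge C_1k^{C_1}$, some statistic $F$ has the following properties.*

*(a) Always $|F|\le e^{C_1k}m$, and $F=0$ if $\bar Z<-1/2$.*

*(b) If (5) holds and $\max_i\theta_i-\min_i\theta_i\le\tau/8$, then*

$$
|\mathbb EF-\Theta|\lesssim\sqrt{m/k},\qquad\|F-\Theta\|_{\psi_2}\le e^{C_1k}\sqrt m.
$$

*Proof.* Let $Z'$ be the mean of the first $m_1=\lfloor\sqrt{m/k}\rfloor$ signs. These points contribute at most $\sqrt{m/k}$ to $\Theta$. From the remaining signs, define $H'$ to be zero if $Z'<-\tau/2$, their sum if $Z'>\tau/2$, and the statistic of Lemma 2 otherwise.

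The event $E=\{|Z'-\mathbb EZ'|\le\tau/8\}$ fails with probability at most $2e^{-m_1\tau^2/128}$. On $E$, the three cases imply, respectively, that all means are negative, that all are positive, and that $\|\theta\|_\infty\le\tau$. Thus, conditionally on the first $m_1$ signs and on $E$, the statistic $H'$ estimates $\Theta$ with bias $O(\sqrt{m/k})$ and mean squared error at most $e^{Ck}m$.

Next let $V=\sum_i((P_0Z)_i)_+\in[0,m]$. By (5),

$$
|V-\Theta|\le\sqrt m\left(\|P_0(Z-\theta)\|_2+A\sqrt k\right).
$$

In an orthonormal basis of $V_0$, the vector $P_0(Z-\theta)$ has at most $R$ coordinates. Each has bounded $\psi_2$ norm by Hoeffding's lemma. Hence $\|V-\Theta\|_{\psi_2}\lesssim\sqrt{km}$, and $\mathbb E[(H'-V)^2\mathbb 1_E]\le e^{C'k}m$ for some $C'$.

Put $\Delta=e^{C'k}\sqrt{km}$, and let $F'$ be the point of $[V-\Delta,V+\Delta]$ nearest to $H'$. Since $|F'-H'|\le(H'-V)^2/\Delta$,

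$$
\mathbb E[|F'-H'|\mathbb 1_E]\le\sqrt{m/k}.
\tag{9}
$$

Both $|F'|$ and $|F'-\Theta|$ are at most $m+\Delta$. For $C_1$ large, the lower bound on $m$ ensures $(m+\Delta)P(E^c)\le1$. Therefore $F'$ has bias $O(\sqrt{m/k})$. It also satisfies the $\psi_2$ bound, because $|F'-\Theta|\le\Delta+|V-\Theta|$.

Finally set $F=F'\mathbb 1_{\bar Z\ge-1/2}$, which satisfies (a). There are two cases for (b).

- If $\mathbb E\bar Z\ge-1/4$, then $P(\bar Z<-1/2)\le e^{-m/32}$. The bias changes by at most $(m+\Delta)e^{-m/32}\le1$. Also $|F-\Theta|\le|F'-\Theta|+m\mathbb 1_{\bar Z<-1/2}$, and the last term has $\psi_2$ norm $O(\sqrt m)$.
- If $\mathbb E\bar Z<-1/4$, then $\Theta=0$, and $H'=0$ on $E$. Thus $\mathbb E|F'|\lesssim\sqrt{m/k}$ by (9). Both claims follow from $|F|\le|F'|$. ∎

### B.3 Reduction of PU Data to a Fixed Design

Let $k(t)=1+c_0K(t)$, with $c_0\in(0,1]$ to be chosen. Put

$$
\beta=\varepsilon^{1/(2s+2)},\qquad
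h(t)=\min\left\{\big(\varepsilon k(t)(t+\pi)\big)^{1/s},\ \beta(t+\pi)\right\}.
$$

Starting at zero, partition $[0,1]$ into consecutive bins. A bin $I$ with left endpoint $t_I$ has length $h(t_I)$, except that the last may be shorter. Define

$$
k_I=k(t_I),\qquad w_I=8\pi/n(t_I),\qquad M_I=\lfloor1/(\varepsilon^2k_I)\rfloor,
$$

and let $w(t)=w_I$ on $I$.

Draw independent Poisson numbers with means $n_P/2$ and $n_U/2$, and take that many observations from the respective samples. For now, suppose that enough observations are available. Treat them independently as follows.

- A positive score $t$ receives the sign $+1$ with probability $2\pi/(n_Pw(t))$.
- An unlabeled score $t$ receives $+1$ with probability $2\pi/(n_Uw(t))$, and $-1$ with probability $2(t+\pi)/(n_Uw(t))$.
- Scores that receive no sign are discarded.

These are valid probabilities because $t+\pi\le2(t_I+\pi)$ on $I$. Score-dependent thinning is related to the local case-control sampling of Fithian & Hastie (2014).

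The two signs form independent Poisson processes with intensities $(\eta+\pi)\,d\mu/w$ and $(t+\pi)\,d\mu/w$. Put

$$
q(t)=\eta(t)+t+2\pi,\qquad d\lambda=\frac qw\,d\mu,\qquad
\theta(t)=\frac{g(t)}{q(t)}=1-\frac{2(t+\pi)}{q(t)}.
$$

List the retained scores $T_i$ in uniformly random order. They form a Poisson process with intensity $\lambda$. Given this list, the signs are independent with means $\theta(T_i)$. Moreover, $G=\int w\theta_+\,d\lambda$.

**Lemma 4 (Smoothness of $\theta$).** *There are $A,R$, depending only on $s,L$ and not on $c_0$, with the following property. On each bin $I$, the oscillation of $\theta$ is at most $A\beta$, and any $m\le M_I$ points of $I$ satisfy (5) with $k=k_I$.*

*Proof.* Let $a=t_I+\pi$ and $q_0=q(t_I)\ge a$. By (4), $\varepsilon k_I\le\beta$. Thus $|I|^{\min(s,1)}\le\beta a$ and $|q-q_0|\le(L+1)\beta a$ on $I$. This proves the oscillation bound.

On a subinterval of length $2^{-j}|I|$, Taylor's theorem gives a polynomial $p$ of degree at most $\max(r,1)$ with $|q-p|\le L\varepsilon k_Ia2^{-js}$. In particular, $|1-p/q_0|\le(2L+1)\beta\le1/2$. With $d_0=\lceil4s+4\rceil$, it follows that

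$$
\left|\frac1q-\frac1{q_0}\sum_{d=0}^{d_0-1}(1-p/q_0)^d\right|\lesssim\frac{\varepsilon k_I2^{-js}+\beta^{d_0}}a.
$$

For $j\le J$, (4) gives $\beta^{d_0}\le\varepsilon^2\le\varepsilon k_I2^{-js}$. Multiplying by $2(t+\pi)\le4a$, we see that $\theta$ is within $C\varepsilon k_I2^{-js}$ of a polynomial of bounded degree. Finally, $\varepsilon k_I\le\sqrt{k_I/m}$ when $m\le M_I$. ∎

Take $C_1$ from Lemma 3 for these $A,R$, and set $c_0=1/(2C_1)$. With $w_*=8\pi/n(1)\ge\max_Iw_I$, the definition of $K$ gives

$$
uw_Ie^{2C_1k_I}=e^{2C_1}uw_I\left(e+n(t_I)\varepsilon^2/u\right)\lesssim uw_*+\pi\varepsilon^2.
\tag{10}
$$

The functions $n,K,h$ vary by bounded factors on each bin, and $k\asymp K$. Comparing the sum with an integral, and treating the last bin separately, we get

$$
\begin{aligned}
\sum_Iw_IM_I
&\lesssim\frac\pi{\varepsilon^2}\left\{\frac1{n(1)K(1)}+\int_0^1\frac{dt}{n(t)K(t)h(t)}\right\}\\
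&\lesssim\frac\pi{\varepsilon^2}\left\{\varepsilon^2+\frac{\ell}{\beta\,n(1)K(1)}\right\}\lesssim\pi.
\end{aligned}
\tag{11}
$$

In the second step, we bounded $1/h$ by the sum of the reciprocals of its two arguments and used (2). The last step uses Lemma 1(c), (4), and $1/s>1/(2s+2)$.

### B.4 The Estimator at One Confidence Level

If $u>n(1)/6$, set $\hat G=0$. Its error is at most $\pi\lesssim v\sqrt u$ by Lemma 1(b).

Now let $u\le n(1)/6$. Then

$$
uw_*\lesssim\pi,\qquad uw_*\lesssim\sqrt{\pi uw_*}\lesssim v\sqrt u.
\tag{12}
$$

If either Poisson number exceeds the available sample size, set $\hat G=0$. This has probability at most $e^{-n_P/6}+e^{-n_U/6}\le2e^{-u}$. At that cost, we may analyze the procedure with unlimited samples.

In each bin $I$, split the list of retained points into groups of size $M_I$ and one remainder. Drop the remainder if it has fewer than $\varepsilon M_I$ points, and otherwise treat it as a group. By Lemma 4 and (4), every group meets the hypotheses of Lemma 3 with $k=k_I$. Define

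$$
\hat G=\sum_{\text{groups}}wF.
$$

In sums over groups, $w,k,m,F,\Theta$ denote the values belonging to the group.

**The design.** For $0\le\phi\le w_*$, Bernstein's inequality for Poisson processes (Reynaud-Bouret, 2003) gives, with probability at least $1-2e^{-u}$,

$$
\left|\sum_i\phi(T_i)-\int\phi\,d\lambda\right|\le\sqrt{2uw_*\int\phi\,d\lambda}+uw_*.
$$

Apply this to $w\theta_+$, $w\mathbb 1_{\theta\ge-4/5}$, and $w$. Their integrals are at most $\pi$, $20\pi$, and $4$. For the second, note that $\theta\ge-4/5$ implies $q\le10(\eta+\pi)$. By (12), with probability at least $1-6e^{-u}$,

$$
\left|\sum_iw(T_i)\theta(T_i)_+-G\right|\lesssim v\sqrt u,\qquad
\sum_{i:\,\theta(T_i)\ge-4/5}w(T_i)\lesssim\pi,\qquad
\sum_iw(T_i)\lesssim1.
\tag{13}
$$

Condition on a list satisfying (13). The group statistics are then independent. By (11), the dropped points have total weight $O(\pi\varepsilon)$. It remains to bound $\sum w(F-\Theta)$.

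**Groups with $\mathbb E\bar Z>-3/4$.** All their points have $\theta\ge-4/5$, so $\sum wm\lesssim\pi$ over these groups. Each bin contains at most one incomplete group, and $1/k_I\le2\varepsilon^2M_I$. Hence (11) gives

$$
\sum\frac wk\le2\varepsilon^2\left(\sum wm+\sum_Iw_IM_I\right)\lesssim\pi\varepsilon^2.
$$

By Lemma 3 and Cauchy–Schwarz, the total bias is at most

$$
C\sum w\sqrt{m/k}\le C\left(\sum wm\right)^{1/2}\left(\sum w/k\right)^{1/2}\lesssim\pi\varepsilon.
$$

The centered sum consists of independent sub-Gaussian variables. With probability at least $1-2e^{-u}$, its absolute value is at most

$$
C\left(u\sum w^2me^{2C_1k}\right)^{1/2}\lesssim\sqrt{\pi(uw_*+\pi\varepsilon^2)}\lesssim v\sqrt u+\pi\varepsilon,
$$

where we used (10) and (12).

**Groups with $\mathbb E\bar Z\le-3/4$.** Here $\Theta=0$ and $P(F\ne0)\le e^{-m/32}$. By (13) and Lemma 1(c), the number of retained points is at most $Cn(0)/\pi\le e^{C'\Lambda}$. Every group has $m\ge\varepsilon M_I\ge\varepsilon^{-1/2}$. Therefore (4) gives

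$$
\mathbb E\exp\left(\frac1{64}\sum m\mathbb 1_{F\ne0}\right)\le\exp\left(\sum e^{-m/64}\right)\le e.
$$

With probability at least $1-e^{-u}$, we thus have $\sum m\mathbb 1_{F\ne0}\le128u$. Lemma 3(a) and (10) then give $\sum w|F|\lesssim uw_*+\pi\varepsilon^2$.

Let $\widehat{\mathrm{TCE}}_u$ be $2\hat G+\bar T-\pi$, truncated to $[0,1]$. Combining the bounds above with (1) and Hoeffding's inequality for $\bar T$, we obtain

$$
P(|\widehat{\mathrm{TCE}}_u-\mathrm{TCE}|>r_u)\le13e^{-u},\qquad r_u=C\{\pi\varepsilon(u)+v\sqrt u\}.
\tag{14}
$$

### B.5 One Estimator for All Confidence Levels

We use the interval intersection method of Devroye et al. (2016). For integers $j\ge1$, let $\mathcal J_j$ be the set of points of $[0,1]$ within $r_j$ of $\widehat{\mathrm{TCE}}_j$. For large $j$ it is all of $[0,1]$. Take the smallest $j$ for which $\bigcap_{i\ge j}\mathcal J_i$ is nonempty, and output the midpoint of that intersection.

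Fix any $j$. By (14), with probability at least $1-21e^{-j}$ the TCE belongs to every $\mathcal J_i$ with $i\ge j$. On that event, the output lies in $\mathcal J_j$ and has error at most $2r_j$. Given $u\ge1$, take $j=\lceil u\rceil+4\le6u$. Then $21e^{-j}\le e^{-u}$, and $r_j\le6r_u$ by Lemma 1(a). ∎

## C Proof of Theorem 3

We use two standard testing inequalities (Tsybakov, 2009, Section 2.4). The sum of the two error probabilities of any test between $Q_0$ and $Q_1$ is at least $\frac12e^{-\mathrm{KL}(Q_1\|Q_0)}$. It is also at least $\frac12(\int\sqrt{dQ_0dQ_1})^2$. The affinity $\int\sqrt{dQ_0dQ_1}$ is multiplicative over products and is at least $1-\mathrm{TV}(Q_0,Q_1)$.

### C.1 Perturbations That Preserve the Prior

Take cells $I_b=[t_b,t_b+h_b]\subseteq[\pi/2,1/2]$ with disjoint interiors and $h_b\le t_b$. Choose masses $\mu_b$ with $\sum_bt_b\mu_b=\pi/8$, and spread $\mu_b$ uniformly on $I_b$. The cells have total mass at most $1/4$ and contribute at most $\pi/4$ to the mean score.

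To make the overall mean equal to $\pi$, the remaining mass must have a conditional mean in $[3\pi/4,4\pi/3]\subseteq[\pi/4,3/4]$. A mixture of the uniform laws on $[0,\pi/2]$ and $[1/2,1]$ achieves this. Call the resulting law $\mu^0$. Together with $\eta(t)=t$, it defines a calibrated model with prior $\pi$.

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_b(t)=\psi((t-t_b)/h_b)$, and choose amplitudes $0<a_b\le c_1\min\{1,h_b^s/t_b\}$, where $c_1\le1/2$. For $x_b\in[-1,1]$, perturb cell $b$ in one of two ways:

$$
\begin{aligned}
\text{type P:}&\quad d\mu=d\mu^0,&&\eta(t)=t+a_bx_bt_b\psi_b(t);\\
\text{type U:}&\quad d\mu=(1+a_bx_b\psi_b)\,d\mu^0,&&\eta(t)=t/(1+a_bx_b\psi_b(t)).
\end{aligned}
$$

Both preserve $\int d\mu=1$, $\int\eta\,d\mu=\pi$, and $0\le\eta\le1$. Type P changes only the positive distribution, and type U changes only the unlabeled distribution. In either case the affected density is multiplied by $1+x_b\phi_b$, for a fixed function $\phi_b$ supported on $I_b$ with $|\phi_b|\le a_b$.

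On $I_b$ we have $|g^{(j)}|\le Cc_1h_b^{s-j}$ for $0\le j\le r+1$, and $g$ vanishes near the endpoints. Hence $\|g\|_s\le Cc_1$. For $c_1$ small, $\|\eta\|_s\le1+Cc_1\le L$. Finally,

$$
\mathrm{TCE}=\sum_bd_b|x_b|,\qquad d_b\asymp a_bt_b\mu_b,
\tag{15}
$$

where the $d_b$ do not depend on $x$.

### C.2 The Term $v\sqrt u$

Since $\frac14e^{-u/2}>e^{-u}$ for $u\ge4$, it suffices to find pairs of models with suitably separated TCEs whose sample laws have KL divergence at most $u/2$. We bound the KL divergence of one observation by its $\chi^2$ divergence.

Use the single cell $[1/4,1/2]$ and compare $x=0$ with $x=1$. Type P with $a=c\sqrt{u/n_P}$ has divergence at most $n_Pa^2\le u/2$ and separation of order $\pi\sqrt{u/n_P}$. Type U with $a=c\sqrt{u/n_U}$ likewise gives separation of order $\pi\sqrt{u/n_U}$. The amplitudes are admissible because $u\le\min\{n_P,n_U\}$.

It remains to obtain separation $\sqrt{u/n_U}$ when $\pi$ is below a small constant. Let $\eta$ be $\pi$ times a fixed smooth probability density supported in $[0,1/2]$. It satisfies Assumption 1 for such $\pi$. Compare the score densities

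$$
1\qquad\text{and}\qquad1+a\,\mathrm{sign}(t-3/4)\mathbb 1_{t>1/2},\qquad a=c\sqrt{u/n_U}.
$$

The prior and the positive distribution agree. The TCEs differ by $a/16$, and the divergence is at most $n_Ua^2\le u/2$.

This proves the lower bound $cv\sqrt u$. We may therefore assume that $\pi\varepsilon\ge C_2v\sqrt u$, where $\varepsilon=\varepsilon(u)$ and $C_2$ is a large constant.

### C.3 The Term $\pi\varepsilon(u)$

**Cells.** Let $t_*=\pi/2$ if $s\le1$, and $t_*=1/4$ if $s>1$. Write $n_b=n(t_b)$ and $K_b=K(t_b)$. Starting from $t_*$, place as many consecutive cells of length $h_b=(\varepsilon K_bt_b)^{1/s}$ as fit in $[t_*,1/2]$. By (4), this rule always gives $h_b\le t_b/4$, so the cells cover $[t_*,2/5]$.

That interval carries a constant fraction of the integral in (2). Indeed, the integral over $[2/5,1]$ is comparable to that over $[1/4,2/5]$. For $s\le1$, the integral over $[0,\pi/2]$ is comparable to that over $[\pi/2,3\pi/4]$. For $s>1$, the integral over $[0,1/4]$ is at most a constant times that over $[1/4,2/5]$, because $t^{-1/s}$ is integrable and $n^{-1}K^{-1-1/s}$ is nondecreasing. Comparing sums with integrals, we obtain

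$$
S:=\sum_b\frac1{n_b\varepsilon^2K_b}\asymp1.
\tag{16}
$$

Choose

$$
t_b\mu_b=\frac{\pi}{8Sn_b\varepsilon^2K_b},\qquad a_b=c_1\varepsilon K_b,
$$

so that $d_b\asymp\pi/(n_b\varepsilon)$. Use type P if $n_b=n_P$, and type U otherwise.

Replace the sample sizes by independent Poisson numbers with means $4n_P$ and $4n_U$. These samples contain samples of the original sizes except with probability at most $e^{-n_P}+e^{-n_U}\le2e^{-u}$. Observations in different cells are now independent.

In cell $b$, the affected process has unperturbed total intensity at most $12n_bt_b\mu_b/\pi$. For type U, this uses $n_U=n_b(t_b+\pi)/\pi\le3n_bt_b/\pi$. Let $\mathcal L_x$ be its likelihood ratio at $x_b=x$ against $x_b=0$. The exponential formula for Poisson processes gives

$$
\mathbb E_0[\mathcal L_x\mathcal L_y]=e^{\kappa_bxy},\qquad
0\le\kappa_b\le12a_b^2n_bt_b\mu_b/\pi\le K_b,
\tag{17}
$$

where $\kappa_b$ is the integral of $\phi_b^2$ against the unperturbed intensity. The last inequality holds for $c_1$ small.

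**Priors.** We use the following fact (Cai & Low, 2011, Lemma 1, combined with Bernstein's theorem on approximating $|x|$; see also Lepski et al., 1999). For every even $D\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $D$ moments and

$$
\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/D,
$$

where $c$ is universal.

Under hypothesis $i\in\{0,1\}$, draw the $x_b$ independently from the measures $\nu_i$ of degree $D_b=2\lceil A_1K_b\rceil$. Here $A_1$ is a large constant. By (15) and (16), the prior means of the TCE differ by

$$
\Delta\gtrsim\sum_b\frac{\pi}{n_b\varepsilon K_b}\asymp\pi\varepsilon.
$$

**Indistinguishability.** Let $\mathrm{TV}_b$ be the total variation distance between the two mixtures in cell $b$. By Cauchy–Schwarz and (17),

$$
\mathrm{TV}_b^2\le\frac14\sum_{j>D_b}\frac{\kappa_b^j}{j!}\left(\int x^j\,d(\nu_1-\nu_0)\right)^2
\le\sum_{j>D_b}\frac{K_b^j}{j!}\le e^{eK_b-D_b}.
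$$

Since $K_b\ge1$, taking $A_1$ large gives, for any prescribed $c'>0$,

$$
\mathrm{TV}_b\le c'e^{-2K_b}\le\frac{c'u}{n_b\varepsilon^2K_b}.
$$

By (16), we can thus ensure $\mathrm{TV}_b\le1/2$ and $\sum_b\mathrm{TV}_b\le u/16$. Every test between the two full mixtures then has error probabilities summing to at least

$$
\frac12\prod_b(1-\mathrm{TV}_b)^2\ge\frac12e^{-u/4}.
\tag{18}
$$

**Separation.** By (16), $\sum_bd_b^2\lesssim\pi^2\max_bK_b/n_b$. Put $y_b=n_b\varepsilon^2/u$. Lemma 1(b) gives $y_b\ge\pi^2\varepsilon^2/(2v^2u)\ge C_2^2/2$, and

$$
\frac{\Delta^2}{\sum_bd_b^2}\gtrsim u\min_b\frac{y_b}{\log(e+y_b)}.
$$

For $C_2$ large, Hoeffding's inequality shows that under either prior, the TCE is within $\Delta/4$ of its mean with probability at least $1-e^{-u}$.

Suppose that some estimator had error less than $\Delta/4$ with probability at least $1-e^{-u}$ in all these models. Compare it with the midpoint of the two prior means. Allowing for the estimation error, the prior fluctuation, and Poissonization, this test has error probabilities summing to at most $8e^{-u}$. For $u\ge4$, that contradicts (18). ∎

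## D Proof of Corollary 2

(a) By Lemma 1(a), the bound in Theorem 2 is at most $Cu\{\pi\varepsilon(1)+v\}$. Integrating the tail gives the upper bound on the expected error. Theorem 3 with $u=4$ gives the lower bound.

For the explicit formula, let $a=\int_0^1(t+\pi)^{-1/s}dt$. If $s\ge1$, then $a\lesssim\ell\le N$. If $s<1$ and $\pi\ge N^{-\gamma}$, then $a\le N^{\gamma/s}$. The set where $n(t)>2aN$ contributes at most half of the integral defining $1/N$. On its complement, $K(t)\lesssim\log N$. Thus (2) gives

$$
\varepsilon(1)\gtrsim N^{-\frac s{2s+1}}(\log N)^{-\frac{s+1}{2s+1}}.
$$

Since $n(t)\gtrsim N$, this implies $K(t)\gtrsim\log N$ for every $t$. Substituting in (2) gives the reverse inequality. Finally, $\pi/\sqrt{n_P}\lesssim\pi/\sqrt N\lesssim\pi\varepsilon(1)$, so $v$ may be replaced by $n_U^{-1/2}$.

(b) For fixed $\pi$, we have $v\asymp n^{-1/2}$, $n(t)\asymp n$, and $K(t)\asymp K:=K(1)$. Equation (2) gives $\varepsilon\asymp n^{-s/(2s+1)}K^{-(s+1)/(2s+1)}$. With $y=n^{1/(2s+1)}/u$, it follows that

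$$
K\asymp\log\left(e+yK^{-(2s+2)/(2s+1)}\right).
$$

Hence $K\lesssim\log(e+y)\lesssim K+\log K\lesssim K$. Theorems 2 and 3 complete the proof. ∎
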